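# Recovering product-structured signals using compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery, from noisy linear measurements, of a rank-one matrix or tensor whose factors lie in arbitrary finite classes. The amplitude is unknown but bounded below. The total sensing energy is constrained, the number of measurements is not, and the tensor order and error probability are fixed. To each class we attach a concave cost curve. When every class has a transitive symmetry group, we show that the energy needed by adaptive sensing is, up to constants, the integral of the product of the slopes of these curves. An alternating scheme with rank-one measurements attains it. Without symmetry the formula holds up to a logarithmic factor, and this factor cannot be removed. We also give constant-factor formulas for detection and passive recovery that need no symmetry. As applications, we determine the order of the optimal energy for contiguous blocks and for submatrices.

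## 1. Introduction

A structured signal in a data matrix is often the product of a row pattern and a column pattern. A rectangle in an image is a product of two intervals. A bicluster in an expression matrix is a product of a set of genes and a set of drugs.

Balakrishnan, Kolar, Rinaldo and Singh [3] showed that adaptive compressive measurements can locate a rectangle at far lower signal strength than Gaussian passive measurements. This contrasts with unstructured sparse vectors, where the minimax gain is at most logarithmic [2]. They asked for a characterization of the structures that benefit from adaptivity. We answer this question for product structures, by reducing it to questions about the factors.

Consider a $k\times k$ submatrix of a $d\times d$ matrix. For recovering a $k$-subset of $[d]$, adaptivity saves at most a logarithm. For the product of two subsets it can save a polynomial factor. A few known rows concentrate the sensing energy and make columns cheaper to find, and those columns make further rows cheaper. The difficulty of the product therefore depends on the price of *partial* knowledge of each factor. We identify this dependence and show that no other use of adaptivity does substantially better.

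### 1.1. Our contributions

We first treat two baselines. For arbitrary finite factor classes, the detection energy is multiplicative (Theorem 1), and the passive recovery energy obeys a product rule (Theorem 2). Both statements hold up to constants.

Our main contribution is Theorem 3. Let $L_j(s)$ be the cost of delivering $s$ units of energy onto an unknown member of the $j$th class, including the energy spent on learning where to aim. Let $s^*$ be the sum of the adaptive recovery energies of the factors. If every factor class has a transitive symmetry group, then the adaptive recovery energy of the product is of order
$$\int_0^{s^*}L_1'(s)\cdots L_p'(s)\,ds .$$
The lower bound holds against all adaptive schemes, with measurements of any rank. For classes without symmetry we prove the formula up to one logarithm, which Proposition 2 shows to be unavoidable.

Finally, we evaluate these formulas for blocks and submatrices. For submatrices, this gives the order of the optimal energy at fixed error probability. Castro and Tánczos [5] had left a polynomial gap for this class.

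Section 2 describes the model and earlier work. Section 3 states the theorems and Section 4 proves them. Section 5 contains examples and Section 6 discusses limitations. Auxiliary results are proved in the Appendix.

**Notation:** We write $[d]=\{1,\dots,d\}$. The norm $\|\cdot\|$ is Euclidean, also for tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. A *density matrix* is positive semidefinite with trace one. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the number of factors $p\ge2$.

## 2. Background and problem setup

### 2.1. The measurement model

A *scheme* makes finitely many measurements
$$y_i=\langle\theta,X_i\rangle+\varepsilon_i$$
of an unknown $\theta$, with independent standard Gaussian errors. Each $X_i$ may depend on a random seed and on earlier outcomes. The scheme is *passive* if the measurements depend only on the seed. It has *energy* $E$ if $\sum_i\|X_i\|^2\le E$ always. As in [5, Section 3], we do not limit the number of measurements. Our lower bounds apply in particular to $n$ measurements of norm at most one, with $E=n$.

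For the joint law of the seed and the outcomes, the chain rule gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_i\langle\theta-\theta',X_i\rangle^2. \tag{2.1}$$

A *class* $U\subset\mathbb R^d$ is a finite set of at least two unit vectors, no two proportional. Its *signals* are the vectors $\mu u$ with $u\in U$ and $|\mu|\ge1$, where $\mu$ is unknown. For noise variance $\sigma^2$ and $|\mu|\ge\mu_{\min}$, all energies are multiplied by $\sigma^2/\mu_{\min}^2$.

The product of classes $U_j\subset\mathbb R^{d_j}$ is
$$U_1\otimes\cdots\otimes U_p=\{u_1\otimes\cdots\otimes u_p:\ u_j\in U_j\}.$$

A class is *homogeneous* if the orthogonal maps preserving $U\cup(-U)$ act transitively on that set. Examples are the cyclic shifts of any vector, the permutations of any vector, and any binary linear code written with signs, in each case with proportional vectors identified.

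### 2.2. Detection

Let $E_{\rm det}(U)$ be the infimum of the energies at which $\theta=0$ can be tested against the signals of $U$ with both error probabilities at most $1/4$. Define $D(U)\in[1,d]$ by
$$\frac1{D(U)}=\min_\pi\big\|\mathbb E_{u\sim\pi}uu^T\big\|_{\rm op}=\max_\rho\min_{u\in U}u^T\rho u. \tag{2.2}$$
Here $\pi$ ranges over priors on $U$ and $\rho$ over density matrices. The two expressions agree by the minimax theorem.

### 2.3. Recovery

Let $E_{\rm ad}(U)$ be the infimum of the energies at which some scheme outputs $u$ with probability at least $3/4$ under every signal $\mu u$. Define $E_{\rm pas}(U)$ in the same way for passive schemes. When $U$ consists of normalized indicators, this is support recovery. By majority vote, any other fixed success probability in $(1/2,1)$ gives the same quantities up to constants.

We call a unit vector $x$ a *probe*, and $\langle x,u\rangle^2$ its *gain*. A pair $(e,\gamma)$, with $e\ge0$ and $0<\gamma\le1$, is *feasible* if some scheme of energy $e$ outputs a probe of gain at least $\gamma$ with probability at least $1/2$, under every signal. The *cost curve* of $U$ is
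$$L_U(s)=\inf\{e+s/\gamma:\ (e,\gamma)\text{ feasible}\},\qquad s\ge0 .$$
It is concave, being an infimum of affine functions.

**Lemma 1.** *Let $U$ be a class.*

*(a) Let $\rho$ be a density matrix, $z\sim N(0,\rho)$ and $0<\alpha<1$. For each $u$, the probe $z/\|z\|$ has gain at least $\alpha^3u^T\rho u/8$ with probability at least $1-\alpha$.*

*(b) Let $u\in U$ and $\bar u\in\mathbb R^d$ be jointly distributed. Suppose that almost surely*
$$\big\|\mathbb E[(u-\bar u)(u-\bar u)^T\mid\bar u]\big\|_{\rm op}\le 1/a,\qquad\big\|\mathbb E[uu^T\mid\bar u]\big\|_{\rm op}\le g .$$
*Then every feasible pair has $e\ge a/4$ or $\gamma\le4g$.*

*(c) We have $E_{\rm ad}(U)\ge1/2$, $L_U(1)\ge D(U)/4$, and*
$$s\le L_U(s)\le\min\{64D(U)s,\ E_{\rm ad}(U)+s\}.$$

In particular $L_U(0)=0$, and the right derivative satisfies $1\le L_U'\le64D(U)$.

### 2.4. Related work

Adaptive detection and recovery of sparse vectors are studied in [1, 2, 4, 10, 11]. Particular structures have been analyzed one at a time: blocks [3], trees [14], graph clusters [8], and intervals, stars and submatrices [5]. Table 1 compares the two product structures among these with our results.

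**Table 1.** *Recovery energy, in units of $\sigma^2/\theta_{\min}^2$, for a $k\times k$ pattern of height $\theta_{\min}$ in a $d\times d$ matrix, with $2\le k\le d/2$. The conventions differ: [3] counts unit-energy measurements, and [5] uses expected energy and Hamming loss.*

| | Earlier bounds | This paper |
|---|---|---|
| Block, passive | $d^2/k+d^2\log d/k^2$, up to $\log k$, for Gaussian designs [3] | $d^2/k^2+d^2\log(d/k)/k^4$ for the best design |
| Block, adaptive | $d^2/k^4+1/k$, up to logarithms [3] | $d^2/k^4+1/k$ |
| Submatrix, adaptive | between $d^2/k^4$ and $d^2/k^3$, up to logarithms, for sparse patterns [5] | $d^2/k^3+d\log k/k$ |

Alternating between factors is the idea of the power method. Huang et al. [6] use noisy power iteration in low-rank bandit problems; see also Lattimore and Hao [9]. Rajaraman et al. [12] bound the initial search cost of ridge bandits by integrals along a learning trajectory. Theirs is the closest precedent we know for the form of Theorem 3. Lower bounds that track the growth of correlation with a planted vector appear in [7, 13], and [15] treats adaptive observation of a spherical tensor. These works concern unstructured spherical or Gaussian factors. Here the factor classes are arbitrary, and we use them only through their cost curves.

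## 3. Main results

Throughout, $U=U_1\otimes\cdots\otimes U_p$, $D_j=D(U_j)$ and $L_j=L_{U_j}$.

### 3.1. Detection of product signals

**Theorem 1.** *For arbitrary classes, $E_{\rm det}(U)\asymp D(U)=\prod_jD_j$. One passive measurement attains this order.*

The lower bound is the argument of Arias-Castro [1], applied with an optimal prior.

### 3.2. Recovery from passive measurements

Our recovery schemes rest on one operation. Fix probes $x_l$ for $l\ne j$ and a number $\lambda>0$. To run a scheme for $U_j$ *through* these probes, replace each of its measurements $X$ by
$$\lambda\,x_1\otimes\cdots\otimes x_{j-1}\otimes X\otimes x_{j+1}\otimes\cdots\otimes x_p .$$
Its energy is multiplied by $\lambda^2$. It observes a multiple of $u_j$, and its guarantee applies whenever
$$\lambda^2\mu^2\prod_{l\ne j}\langle x_l,u_l\rangle^2\ge1. \tag{3.1}$$

**Theorem 2.** *For arbitrary classes,*
$$E_{\rm pas}(U)\asymp\sum_{j=1}^pE_{\rm pas}(U_j)\prod_{l\ne j}D_l .$$

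### 3.3. Recovery from adaptive measurements

Define
$$s^*=\sum_jE_{\rm ad}(U_j),\qquad T=\int_0^{s^*}\prod_{j=1}^pL_j'(s)\,ds .$$
By Lemma 1, $T\ge s^*\ge1$.

Our scheme proceeds in stages. Put $s_0=1$ and
$$s_{r+1}=\min\{s:\ L_j(s)\ge2L_j(s_r)\text{ for every }j\}. \tag{3.2}$$
Let $j_r$ be an index for which equality holds. Concavity gives $s_{r+1}\ge2s_r$. Let $R$ be the last index with $s_R\le s^*$, and set
$$\gamma_{j,r}=\frac{s_r}{256L_j(s_r)},\qquad G_r=\prod_j\gamma_{j,r}.$$

By the definition of $L_j$, there is a scheme $\mathcal S_{j,r}$ of energy $2L_j(s_r)$ that attains gain $\gamma_{j,r}$ with probability at least $1/2$. At $r=0$ no energy is needed. Indeed $\gamma_{j,0}\le1/(64D_j)$, so it suffices to apply Lemma 1(a) to an optimal $\rho$ in (2.2).

> **Algorithm 1: Alternating search**
>
> For $r=0,\dots,R+1$, make attempts $m=1,2,\dots$ until one is accepted.
>
> 1. **Propose.** If $r=0$, draw zero-energy probes $x_1,\dots,x_p$ as above. Otherwise start from the probes accepted at stage $r-1$ and take two steps.
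>    - *Repair.* Choose a uniformly random subset of $[p]$. For each $j$ in it, in turn, replace $x_j$ by the output of $\mathcal S_{j,r-1}$.
>    - *Advance.* For each $j\in[p]$ in turn, beginning with $j_{r-1}$, replace $x_j$ by the output of $\mathcal S_{j,r}$.
>
>    Each scheme is run through the other current probes, with $\lambda^2=4/\prod_{l\ne j}\gamma_l$. Here $\gamma_l=\gamma_{l,r}$ if $l$ has been advanced in this attempt, and $\gamma_l=\gamma_{l,r-1}$ otherwise.
>
> 2. **Test.** Estimate $\langle\theta,x_1\otimes\cdots\otimes x_p\rangle$ with energy $C(r+m)/G_r$. Accept if the estimate has absolute value at least $\frac34\sqrt{G_r}$.
>
> **Output.** Run a recovery scheme for each $U_j$ through the final probes, with $\lambda^2=4/G_{R+1}$.

**Theorem 3.** *Let $U_1,\dots,U_p$ be classes.*

1. *If every $U_j$ is homogeneous, then $E_{\rm ad}(U)\ge cT$. For arbitrary classes,*
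$$E_{\rm ad}(U)\ge \frac{cT}{\log(2D(U))}.$$
2. *Conversely, for arbitrary classes, $E_{\rm ad}(U)\le CT$. This is achieved by Algorithm 1, stopped when its budget runs out, and so by rank-one measurements.*

**Remarks:**

- The slope $L_j'$ is the marginal price of delivering energy to the $j$th factor. The theorem says that these prices multiply.
- For homogeneous classes, Theorems 2 and 3 determine the benefit of adaptivity up to constants. Recovery costs the same order as detection exactly when $T\lesssim\prod_jD_j$.
- Let $\tilde L_j\ge L_j$ be concave and nondecreasing, with $\tilde L_j(0)=0$. Then $\int_0^{s^*} L_j'q\le\int_0^{s^*}\tilde L_j'q$ for every nonincreasing $q\ge0$, because $q$ is a mixture of indicators of intervals $[0,t]$. Thus $T$ is monotone and linear in each curve. It is also concave in $s^*$. It therefore suffices to know the curves and $s^*$ up to constants.

## 4. Proofs of main results

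For $K\subseteq[p]$, let $X[u_K]$ denote the contraction of the tensor $X$ with the vectors $u_l$, $l\in K$.

### 4.1. Proof of Theorem 1

Taking products of optimal priors, and of optimal density matrices, in (2.2) gives $D(U)=\prod_jD_j$.

Under an optimal prior and $\mu=1$, convexity and (2.1) give $\mathrm{KL}(\mathbb P_0,\mathbb E_\pi\mathbb P_u)\le E/(2D(U))$. A valid test forces total variation at least $1/2$, so Pinsker's inequality gives $E\ge D(U)$.

Conversely, Lemma 1(a) gives a probe of gain $c/D(U)$ with probability $7/8$. Measure along it with energy $CD(U)$ and threshold the absolute value. ∎

### 4.2. Proof of Theorem 2

**Proof of the lower bound:** Take a passive recovery scheme for $U$ of energy $E$, and fix $j$. Draw the factors $u_l$, $l\ne j$, independently from optimal priors in (2.2). The vectors $X_i[u_{[p]\setminus j}]$ form a passive design for $U_j$, with expected energy at most $E/\prod_{l\ne j}D_l$.

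Give up if the energy of this design exceeds eight times that bound. The error probability is then at most $3/8$, and majority vote reduces it to $1/4$. Hence $E_{\rm pas}(U_j)\lesssim E/\prod_{l\ne j}D_l$.

**Proof of the upper bound:** By Lemma 1(a), we can draw probes whose gains all exceed $c/D_l$ with probability $7/8$. For each $j$, run a passive scheme for $U_j$ with error $1/(8p)$ through these probes, taking $\lambda^2=C\prod_{l\ne j}D_l$. ∎

### 4.3. Proof of Theorem 3

Put
$$\Phi(s)=s^{1-p}\prod_jL_j(s),\qquad\Phi_r=\Phi(s_r).$$

**Lemma 2.** *We have $T\asymp\sum_{r=0}^R\Phi_r$ and $\Phi_{r+1}\le2\Phi_r$. Also $T\ge\Phi(s)$ for $0<s\le s^*$.*

**Proof of the lower bound:** We show that a scheme must spend energy of order $\Phi_r$ at scale $s_r$, and that these costs add. The time at which a scheme passes a given scale depends on the signal. To handle this, we need a bound for one factor that holds even when the best of several probes is chosen in hindsight.

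**Lemma 3.** *Let $\eta=1/(4p^2)$. There is a constant $\kappa\in(0,1)$ such that, for every class $V$ and every $s\ge1$, some prior $\pi$ on $V$ has the following property. Let $u\sim\pi$, and let $\log_2\mu$ be independent and uniform on $[0,1]$. Under the signal $\mu u$, every scheme of energy $a=\kappa L_V(s)$ that outputs $N=\lceil\sqrt s\rceil$ density matrices satisfies*
$$\mathbb P\Big(\max_{n\le N}u^T\rho_nu\ge s/a\Big)\le\eta .$$
*If $V$ is homogeneous, the uniform prior works for every $s\ge1$.*

Take a recovery scheme for $U$ of energy $E$. Fixing all factors but one shows that $E\ge E_{\rm ad}(U_j)$ for each $j$. Hence
$$s^*\le pE. \tag{4.1}$$

Fix $s\ge1$. Draw the pairs $(\mu_j,u_j)$ independently as in Lemma 3, and let $\theta=\bigotimes_j\mu_ju_j$. Write
$$a_j=\kappa L_j(s),\qquad g_j=s/a_j,\qquad N=\lceil\sqrt s\rceil .$$

*Step 1: The energy reaching each factor.* Let the $i$th measurement occupy a time interval of length $\|X_i\|^2$, during which $W_t=X_i/\|X_i\|$. Append a dummy measurement so that the total time is $E$. Define
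$$h_K(t)=\int_0^t\|W_{t'}[u_K]\|^2\,dt',\qquad e_j(t)=h_{[p]\setminus j}(t)\prod_{l\ne j}\mu_l^2 .$$
These functions are continuous and nondecreasing, and $h_\emptyset(t)=t$. Put
$$\tau_j=\sup\{t\le E:\ e_j(t)\le a_j\},\qquad\tau(s)=\min_j\tau_j .$$

For each $l$, we can simulate the scheme by measuring only $\mu_lu_l$. The simulator draws the other factors as part of its seed and contracts each measurement with them. It stops just before the first measurement whose completion would make $e_l$ exceed $a_l$.

The simulator has energy $a_l$. It knows $\tau_l$ and $(W_t)_{t\le\tau_l}$, because each direction is chosen before it is measured. Lemma 3 therefore applies to any $N$ density matrices computed from these data and the other factors.

*Step 2: Some budget is exhausted.* If every $g_j>1$, then $\Phi(s)\le\kappa^{-p}s$, and (4.4) below is immediate. Suppose instead that $g_{j}\le1$ for some $j$.

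Let the $j$th simulator output $\hat u_j\hat u_j^T$ if the scheme finishes, where $\hat u_j$ is the scheme's estimate of that factor. By Lemma 3, the probability that the scheme is correct and $e_j(E)\le a_j$ is at most $\eta$. Hence
$$\mathbb P(\tau(s)<E)\ge3/4-\eta. \tag{4.2}$$

*Step 3: Budgets are exhausted slowly.* Fix $K\subset[p]$ and $l\notin K$, and put $H_K=E\prod_{i\in K}g_i$. We can write
$$\|W_t[u_{K\cup\{l\}}]\|^2=u_l^TB_tu_l,\qquad \operatorname{tr}B_t=\|W_t[u_K]\|^2,$$
where $B_t$ is the Gram matrix of the unfolding of $W_t[u_K]$ along its $l$th mode. It is a function of $W_t$ and $u_K$.

For $n\in[N]$, define the interval
$$I_n=\{t\le\tau_l:\ (n-1)H_K/N\le h_K(t)\le nH_K/N\}.$$
The $l$th simulator can compute the matrices $\int_{I_n}B_t\,dt$, each of which has trace at most $H_K/N$. Normalize the nonzero ones and apply Lemma 3. Outside an event of probability $\eta$, the function $h_{K\cup\{l\}}$ increases by at most $g_lH_K/N$ on every $I_n$.

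Suppose this holds, and also $h_K(\tau(s))\le H_K$. Then the $I_n$ cover $[0,\tau(s)]$, so $h_{K\cup\{l\}}(\tau(s))\le H_{K\cup\{l\}}$. A subinterval on which $h_K$ increases by $\Delta$ is covered by at most $N\Delta/H_K+2$ of the $I_n$. On that subinterval, $h_{K\cup\{l\}}$ increases by at most $g_l(\Delta+2H_K/N)$.

For each $j$, start with $K=\emptyset$ and add the indices $l\ne j$ one at a time. Since $\mu_l\le2$, we obtain
$$e_j(t_2)-e_j(t_1)\le4^{p-1}\Big(\prod_{l\ne j}g_l\Big)\Big(t_2-t_1+\frac{2pE}{N}\Big). \tag{4.3}$$
With probability at least $1-p(p-1)\eta$, this holds simultaneously for all $j$ and all $0\le t_1\le t_2\le\tau(s)$.

*Step 4: The cost of one scale.* Let $\tau'\le\tau(s)$ be any random time with $e_j(\tau')\le a_j/2$ for all $j$. With probability at least $1/2$, both (4.3) and the event in (4.2) hold. Some $j$ then has $e_j(\tau(s))=a_j$, and so
$$\tau(s)-\tau'+\frac{2pE}{\sqrt s}\ \ge\ \frac{a_j}{2\cdot4^{p-1}\prod_{l\ne j}g_l}=\frac{\kappa^p}{2\cdot4^{p-1}}\,\Phi(s).$$
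The left side is always nonnegative. Taking expectations and including the case set aside in Step 2, we get
$$\Phi(s)\le C\Big(\mathbb E[\tau(s)-\tau']+\frac E{\sqrt s}+s\Big). \tag{4.4}$$

*Step 5: Adding the scales.* Suppose that the classes are homogeneous. Then the same prior serves for every $s$, so all the times $\tau(s_r)$ are defined on one probability space. By (3.2), we may take $\tau'=\tau(s_{r-1})$ when $s=s_r$, with $\tau'=0$ for $r=0$. The times telescope, and
$$\sum_{r=0}^R\Phi_r\le C\Big(E+E\sum_{r\ge0}2^{-r/2}+2s^*\Big)\le CE$$
by (4.1). Lemma 2 gives $T\le CE$.

For arbitrary classes, apply (4.4) with $\tau'=0$, separately for each $s\in[1,s^*]$. This gives $\Phi(s)\le CE$ on that range. Put $Q_0=64^pD(U)$, so that $Q_0\le256^p\Phi(1)$. We can then choose $M\le CE$ that is at least $s^*$, $Q_0$ and all these values of $\Phi$.

Concavity gives $L_j'(s)\le L_j(s)/s$, so $\prod_jL_j'(s)\le\min\{Q_0,M/s\}$ on $(0,s^*]$. Therefore
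$$T\le\int_0^M\min\{Q_0,M/s\}\,ds=M(1+\log Q_0)\le CE\log(2D(U)).$$

**Proof of the upper bound:** Say that a test at stage $r$ *errs* if its estimate is off by more than $\sqrt{G_r}/4$. Choose the constant in the test so that attempt $m$ errs with probability at most $2^{-r-m-5}$. The probability that any test errs is then at most $1/16$. As long as none errs, the probes accepted at stage $r$ satisfy
$$\mu^2\prod_j\frac{\langle x_j,u_j\rangle^2}{\gamma_{j,r}}\ge\frac14. \tag{4.5}$$
This controls only the product of the gains, which is why the repair step is needed.

*Success of an attempt.* Consider stage $r+1$, starting from probes that satisfy (4.5). With probability $2^{-p}$, the random subset consists exactly of the indices with $\langle x_j,u_j\rangle^2<\gamma_{j,r}$.

For such an index, deleting the $j$th factor from (4.5) gives (3.1). So $\mathcal S_{j,r}$ attains gain $\gamma_{j,r}$ with probability at least $1/2$. A success increases the left side of (4.5), and the same argument applies to the next index.

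After successful repairs, every probe has gain at least $\gamma_{j,r}$. Each advance then satisfies (3.1), provided the earlier ones succeeded. Thus with conditional probability at least $8^{-p}$, every new probe has gain at least $\gamma_{j,r+1}$. In that case the attempt is accepted unless its test errs. The same bound holds at stage $0$.

*Cost of an attempt.* At stage $r+1$, each repair costs at most $C\Phi_r$. So does the first advance, because $L_{j_r}(s_{r+1})=2L_{j_r}(s_r)$. Since $L_l(s)/s$ is nonincreasing, advancing any other index $j$ costs at most
$$C\,L_j(s_{r+1})\,\frac{L_{j_r}(s_{r+1})}{s_{r+1}}\prod_{l\ne j,j_r}\frac{L_l(s_r)}{s_r}\ \le\ C\,L_{j_r}(s_{r+1})\prod_{l\ne j_r}\frac{L_l(s_r)}{s_r}=2C\Phi_r .$$
The test in attempt $m$ of stage $r$ costs at most $C(r+m)\Phi_r/s_r\le Cm\Phi_r$.

Up to the first erring test, the number of attempts in each stage has a geometric tail. By Lemma 2, the expected energy spent until the stages end or a test errs is at most $CT$. Abort the stages if they would exceed sixteen times this bound. By Markov's inequality, with probability at least $7/8$ we complete stage $R+1$ and (4.5) holds there.

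*Recovery.* Since $s_{R+1}>s^*$, Lemma 1(c) gives $L_j(s_{R+1})\le2s_{R+1}$. Hence $G_{R+1}\ge512^{-p}$. All gains are at most one, so (4.5) implies (3.1) for every $j$ with $\lambda^2=4/G_{R+1}$. Recovering each factor with error $1/(8p)$ costs $Cs^*\le CT$ in total. The overall error probability is at most $1/4$. ∎

## 5. Examples

For $1\le k\le d/2$, let $\mathcal I(d,k)$ consist of the vectors $\mathbf 1_I/\sqrt k$, where $I$ is a cyclic interval of length $k$ in $\mathbb Z_d$. Let $\mathcal S(d,k)$ be the corresponding class of all $k$-subsets. Both classes are homogeneous.

**Proposition 1.** *Both classes have $D=d/k$. Up to universal constants, and for $s\ge1$, the other quantities are as follows.*

| | $L(s)$ | $E_{\rm ad}$ | $E_{\rm pas}$ |
|---|---|---|---|
| $\mathcal I(d,k)$ | $d/k+s$ | $d/k+k$ | $dk+(d/k)\log(d/k)$ |
| $\mathcal S(d,k)$ | $\min\{sd/k,\ d+\sqrt{sdk}+s\}$ | $dk\log(2k)$ | $dk\log d$ |

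The recovery energies are essentially known [4, 5, 11]. We give short proofs in our setting. For a product pattern of height $\theta_{\min}$, the energies below should be multiplied by $\sigma^2/(\theta_{\min}^2\prod_jk_j)$.

### 5.1. Contiguous blocks

**Corollary 1.** *For $U=\bigotimes_j\mathcal I(d_j,k_j)$,*
$$E_{\rm ad}(U)\asymp\prod_j\frac{d_j}{k_j}+\max_jk_j,\qquad E_{\rm pas}(U)\asymp\Big(\prod_j\frac{d_j}{k_j}\Big)\sum_j\Big(k_j^2+\log\frac{d_j}{k_j}\Big).$$

This follows from Theorems 2 and 3, since $L_j(s)\asymp D_j\min(s,1)+s$.

### 5.2. Submatrices and subtensors

**Corollary 2.** *For $U=\mathcal S(d_1,k_1)\otimes\mathcal S(d_2,k_2)$,*
$$E_{\rm ad}(U)\asymp\frac{d_1d_2}{\max(k_1,k_2)}+d_1k_1\log(2k_1)+d_2k_2\log(2k_2).$$
*For the product of $p$ copies of $\mathcal S(d,k)$,*
$$E_{\rm ad}(U)\asymp(d/k)^{p-2}\big(d^2/k+dk\big)+dk\log(2k).$$

The lower bound for matrices also holds when $\mu=1$ is known, as in [5]. The logarithmic terms are proved at $\mu=1$ in Appendix A.4. For the first term, the covariance of a uniform element of $U$ has norm at most $\max(k_1,k_2)/(d_1d_2)$. Comparing with data generated by the mean signal, through (2.1) and Pinsker's inequality, gives the bound.

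### 5.3. The role of homogeneity

**Proposition 2.** *For every power of two $K\ge32$, there are classes $V$ and $W$, with $V$ homogeneous, that both satisfy*
$$D\asymp K,\qquad E_{\rm ad}\asymp K^2,\qquad L(s)\asymp K\min(s,\sqrt s)+s .$$
*Nevertheless,*
$$E_{\rm ad}(V\otimes V)\asymp K^2\log K,\qquad E_{\rm ad}(W\otimes W)\asymp K^2 .$$

The class $V$ shows that the costs of many scales can really accumulate. The class $W$ shows that the logarithm in Theorem 3 is sharp. Together they show that, without homogeneity, the orders of the cost curves and recovery energies of the factors do not determine the order of the answer.

## 6. Extensions and discussion

We have reduced adaptive sensing of a product structure to a property of each factor separately. For homogeneous factors, alternating between them is optimal up to constants, whatever their internal structure.

The blocks in [3] may have unequal entries, each at least $\theta_{\min}$, and so need not have rank one. For matrices, the adaptive upper bound of Corollary 1 extends to such blocks. The interval procedures in Appendix A.4 only test whether a sum is zero or at least its nominal value, and they return nonnegative probes. First find a row probe of constant gain through the flat column probe. Then recover the columns, and finally the rows. This costs $O(D_1D_2+k_1+k_2)$, which matches the lower bound of [3, Theorem 3] when only energy is constrained.

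Several questions remain. We do not bound the number of measurements or rounds of adaptivity, and our constants grow with $p$. The lower bound uses independence of the factors, so it does not cover symmetric tensors. It would also be useful to find an analogue of Theorem 3 for sums of several structured products.

## Appendix A: Additional technical results

### A.1. Proof of Lemma 1

(a) With probability at least $1-\alpha/2$, we have $\langle z,u\rangle^2\ge\alpha^2u^T\rho u/4$. By Markov's inequality, $\|z\|^2\le2/\alpha$ with probability at least $1-\alpha/2$.

(b) Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(u,\bar u)$ and the data when the signal is $u$ and $\bar u$, respectively. Under $\mathbb Q$, the data are independent of $u$ given $\bar u$. Thus (2.1) gives $\mathrm{KL}(\mathbb Q,\mathbb P)\le e/(2a)$, and Markov's inequality gives $\mathbb Q(\langle x,u\rangle^2\ge\gamma)\le g/\gamma$. By Pinsker's inequality,
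$$\tfrac12\le g/\gamma+\sqrt{e/(4a)} .$$
One of the two terms is at least $1/4$.

(c) After a change of sign, two elements of $U$ are at squared distance at most $2$. Then (2.1) and Pinsker's inequality give $E_{\rm ad}\ge1/2$. Part (b), with $\bar u=0$ and an optimal prior in (2.2), gives $L_U(1)\ge D(U)/4$.

Gains are at most one, so $L_U(s)\ge s$. The pair $(0,1/(64D(U)))$ is feasible by (a), and $(e,1)$ is feasible for every $e>E_{\rm ad}(U)$. ∎

### A.2. Proof of Lemma 2

On $[s_r,s_{r+1}]$ we have $L_l'\le L_l(s_r)/s_r$. Hence
$$\int_{s_r}^{s_{r+1}}\prod_jL_j'\le\big(L_{j_r}(s_{r+1})-L_{j_r}(s_r)\big)\prod_{l\ne j_r}\frac{L_l(s_r)}{s_r}=\Phi_r .$$
Also $\int_0^1\prod_jL_j'\le256^p\Phi_0$ by Lemma 1(c). This bounds $T$ from above.

Chebyshev's integral inequality for nonnegative nonincreasing functions gives, for $0\le a<b$,
$$\int_a^b\prod_jL_j'\ge(b-a)^{1-p}\prod_j\big(L_j(b)-L_j(a)\big).$$
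On $[0,s]$ the right side is $\Phi(s)$. On $[s_{r-1},s_r]$ it is at least $2^{-p}\Phi_r$. This gives both lower bounds on $T$.

Finally, $\Phi(s)=L_{j_r}(s)\prod_{l\ne j_r}(L_l(s)/s)$, which gives $\Phi_{r+1}\le2\Phi_r$. ∎

### A.3. Proof of Lemma 3

Put $\gamma=s/a$. Suppose that every prior fails, or that $V$ is homogeneous and the uniform prior fails. Then $\gamma\le1$, so $a\ge1$. We will show that $(Ca,\gamma/1024)$ is feasible, with $C$ independent of $\kappa$. This gives $L_V(s)\le(C+1024)\kappa L_V(s)$, which is false for small $\kappa$.

*Removing the prior.* The vectors of success probabilities, indexed by $u\in V$ and averaged over $\mu$, form a convex set, since schemes may be mixed. If every prior fails, the minimax theorem gives one scheme with success probability at least $\eta/2$ for each $u$.

In the homogeneous case we use the classical averaging argument instead. Conjugate the scheme by a Haar-random symmetry, which sends $u$ to a uniform element of $V\cup(-V)$. This again gives success probability at least $\eta/2$ for each $u$.

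Now multiply all measurements by a common factor $\pm2^w$, where the sign is uniform and $w$ is uniform on $[-1,1]$. The energy is at most $4a$. The success probability is at least $\eta/8$ for every fixed $\mu$ with $1\le|\mu|\le2$.

Round each density matrix to a probe by Lemma 1(a), and repeat the whole scheme a constant number of times. We obtain a scheme of energy $Ca$ that outputs $CN$ probes. If $1\le|\mu|\le2$, then with probability at least $0.9$ one of them satisfies
$$|\langle x,u\rangle|\ge\beta:=\sqrt\gamma/8 .$$

*Removing the amplitude bound and the list.* Let $V\subset\mathbb R^d$. Measure each coordinate with energy $1/d$, obtaining an unbiased estimate $\hat\theta$. With probability at least $0.9$, we have $|\mu|\le\bar\mu:=\|\hat\theta\|+4d$.

For each integer $0\le m\le\log_2\bar\mu$, run the preceding scheme with its measurements multiplied by $2^{-m}$. Call its outputs the candidates of level $m$. These runs cost $Ca$ in total.

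For each candidate $x$ of level $m$, estimate $\langle x,\mu u\rangle$ with energy $C(m+\log(2N))4^{-m}/\gamma$. By a union bound, with probability at least $0.9$ all estimates of level $m$ are within $2^m\beta/4$, for every $m$. These estimates cost at most
$$CN\log(2N)/\gamma\le Cs/\gamma=Ca .$$

Accept a candidate if its estimate is at least $\frac342^m\beta$ in absolute value. Output an accepted candidate of the highest level.

With probability at least $0.7$, all estimates are accurate and some candidate of level $m^*=\lfloor\log_2|\mu|\rfloor$ is accepted. The output then satisfies $|\mu\langle x,u\rangle|\ge2^{m^*}\beta/2$. Its gain is therefore at least $\beta^2/16=\gamma/1024$. ∎

### A.4. Proof of Proposition 1

We use a version of the sequential thresholding of Malloy and Nowak [10].

**Lemma 4.** *Let $w_1,\dots,w_n$ be unit vectors, at most $k$ of which are not orthogonal to $\theta$, where $1\le k\le n$. Let $b>0$ and $\ell\ge1$. With expected energy $O(\ell n/b^2)$, one can select a subset with two properties. It contains each $w_i$ satisfying $|\langle w_i,\theta\rangle|\ge b$ with probability at least $1-e^{-\ell}$. It contains at most $ke^{-\ell}$ orthogonal vectors in expectation.*

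*Proof.* Use $q=\lceil\sqrt{2\log(2n/k)}\rceil$ rounds. In round $r$, estimate the inner product of each remaining vector with energy $C(\ell+r)/b^2$. Discard the vector if the estimate is below $b/2$ in absolute value. Each estimate is off by $b/2$ or more with probability at most $e^{-\ell-r}$, which gives the first property.

An orthogonal vector survives with probability at most $e^{-\ell-q^2/2}\le e^{-\ell}k/n$, and its expected cost is $O(\ell/b^2)$. The other vectors cost $O(k\ell q^2/b^2)=O(\ell n/b^2)$ in total. ∎

Markov's inequality turns expected energy into a fixed budget, at the price of an arbitrarily small constant failure probability. We use this without further comment.

For both classes, under the uniform prior $\mathbb Euu^T$ has nonnegative entries and row sums $k/d$. The flat probe has gain $k/d$. Hence $D=d/k$.

**Intervals.** Let $I$ have first point $z$, and let $h$ be the largest power of two not exceeding $\max(1,k/8)$. Partition $\mathbb Z_d$ into arcs with lengths between $h/2$ and $h$. Apply Lemma 4 to their normalized indicators.

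With energy $O(d/k)$ and probability $0.9$, we retain all arcs inside $I$ and none disjoint from it. The normalized indicator of their union has constant gain. Together with Lemma 1(c), this gives the formula for $L$. The first point $\hat z$ of the union satisfies $|\hat z-z|<h$.

If $h\ge2$, tile $[\hat z-h,\hat z+2h)$ by six arcs of length $h/2$. Test each for being disjoint from $I$ against being contained in it. Energy $O((k/h)\log(h/\alpha))$ makes the tests of all such arcs correct, except with probability $\alpha/h$. Whatever happens on a partly covered arc, the first arc that tests positive begins at distance less than $h/2$ from $z$.

Halve $h$ and repeat until $h=1$. The errors sum to $O(\alpha)$, and for fixed $\alpha$ the energies sum to $O(k)$. Thus $E_{\rm ad}\lesssim d/k+k$. Conversely, Lemma 1(c) gives $E_{\rm ad}\gtrsim d/k$. Adjacent intervals are at squared distance $2/k$, which gives $E_{\rm ad}\gtrsim k$.

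For a passive scheme, measure each initial arc with energy $C\log(2d/k)$ and each coordinate with energy $Ck$. Carry out the refinement using the coordinate data. A test on an arc of length $h$ errs with probability at most $2e^{-Ch/8}$. Only $O(h)$ such arcs are close enough to $z$ to be tested, so a union bound applies.

For the passive lower bound, the divergence (2.1) between adjacent intervals averages at most $2E/(dk)$. This gives $E\gtrsim dk$. Fano's inequality on $\lfloor d/k\rfloor$ disjoint intervals gives the other term.

**Subsets: the cost curve.** The pair $(0,k/d)$ is feasible. For an integer $1\le m\le k$, sample $\min(d,\lceil Cmd/k\rceil)$ coordinates without replacement. By Chebyshev's inequality, with probability $0.9$ the sample contains between $m$ and $O(m)$ elements of the support $S$.

Apply Lemma 4 to the sample with $b=k^{-1/2}$. The normalized indicator of the selected set shows that $(Cmd,cm/k)$ is feasible. Optimizing over $m$ gives the upper bound on $L$.

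For the lower bound, let $(e,\gamma)$ be feasible and take $S$ uniform. If $\gamma\le32k/d$, then $s/\gamma\gtrsim sd/k$. So assume $\gamma>32k/d$. Since $\|\mathrm{Cov}(u)\|_{\rm op}\le1/d$, Lemma 1(b) with $\bar u=\mathbb Eu$ gives $e\ge d/4$.

We may replace the output probe $x$ by its entrywise absolute value. Draw $i$ uniformly from $S$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(S,i)$ and the data under the signals $\mathbf 1_S/\sqrt k$ and $\mathbf 1_{S\setminus i}/\sqrt k$. Under $\mathbb Q$, given $S\setminus i$ and the data, $i$ is uniform on at least $d/2$ coordinates. Thus
$$\mathrm{KL}(\mathbb Q,\mathbb P)\le\frac e{dk},\qquad\mathbb E_{\mathbb Q}x_i^2\le\frac2d\le\frac1k,\qquad\mathbb E_{\mathbb P}x_i^2\le\frac1k .$$
Cauchy–Schwarz and the bound of squared Hellinger distance by KL divergence give
$$\frac12\sqrt{\frac\gamma k}\le\mathbb E_{\mathbb P}x_i\le\mathbb E_{\mathbb Q}x_i+\sqrt{2(\mathbb E_{\mathbb P}x_i^2+\mathbb E_{\mathbb Q}x_i^2)\,\mathrm{KL}(\mathbb Q,\mathbb P)}\le\sqrt{\frac2d}+\frac2k\sqrt{\frac ed}.$$
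Hence $e\ge\gamma dk/64$. Combining the two bounds on $e$ gives $e+s/\gamma\gtrsim d+\sqrt{sdk}+s$.

**Subsets: recovery.** Lemma 4 with $\ell=C+\log k$ gives the adaptive upper bound.

For the lower bound we adapt the change of measure in [4]. Draw $S$ uniformly and $i$ uniformly outside it. Let $\mathbb P$ and $\mathbb Q$ correspond to the signals $\mathbf 1_S/\sqrt k$ and $\mathbf 1_{S\cup i}/\sqrt k$. The event $\{\hat S=S\}$ has probability at least $3/4$ under $\mathbb P$ and at most $1/(k+1)$ under $\mathbb Q$. Therefore
$$\frac E{dk}\ge\mathrm{KL}(\mathbb P,\mathbb Q)\ge\tfrac34\log(k+1)-\log2 .$$
This suffices for $k\ge2$. The case $k=1$ is the interval class.

In the passive case, measure every coordinate with energy $Ck\log d$. For the converse, fix $k-1$ elements and apply Fano's inequality to the last one. ∎

### A.5. Proof of Corollary 2

By Proposition 1, $L_j(s)\lesssim F_j(s)+H_j(s)+s$, where
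$$F_j(s)=\min\{sd_j/k_j,\ d_j\},\qquad H_j(s)=\min\{sk_j,\ sd_j/k_j,\ \sqrt{sd_jk_j},\ d_jk_j\}.$$
We may substitute these concave functions in $T$. For two factors,
$$\int F_1'F_2'\le\frac{d_1d_2}{\max(k_1,k_2)},\qquad\int(H_j')^2\lesssim d_jk_j\log(2k_j),\qquad\int F_1'H_2'\le d_1\min\Big(k_2,\frac{d_2}{k_2}\Big).$$
The last bound is at most $d_1k_1$ if $k_2\le k_1$, and at most $d_1d_2/\max(k_1,k_2)$ otherwise. The term $\int F_2'H_1'$ is symmetric. The term $\int H_1'H_2'$ is $O(s^*)$ by Cauchy–Schwarz, and the terms involving the linear parts are also $O(s^*)$. For the lower bound, use $T\ge s^*$ and $T\gtrsim\Phi(\min(k_1,k_2))$.

For $p\ge3$ equal factors,
$$T\lesssim\int(F')^p+\int(H')^p+s^*\lesssim k(d/k)^p+(d/k)^{p-2}dk+s^*,$$
because $H'(s)\le\min\{d/k,\sqrt{dk/s}\}$. For the lower bound, use $T\ge s^*$ and evaluate $\Phi$ at $s=\max(k,k^3/d)$, where $L(s)\asymp sd/k$. ∎

### A.6. Proof of Proposition 2

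Let $K=2^J$ and $g_i=2^i/(2K)$ for $i\in[J]$. Write $\delta_t$ for a coordinate vector. Take disjoint coordinate sets $B_i$ and $B_i'$, not containing $0$, with $|B_i|=4^i$ and $|B_i'|=K2^i$. Define
$$V=\Big\{K^{-1/2}\delta_0+\sum_i\sqrt{g_i}\,\delta_{t_i}:\ t_i\in B_i\Big\},$$
$$W=\Big\{\sqrt{g_i}\,\delta_0+\sqrt{1-g_i}\,\delta_t:\ i\in[J],\ t\in B_i'\Big\}.$$
Permutations within the sets $B_i$ show that $V$ is homogeneous.

*Lower bounds for the factors.* Fix $1\le i<J$. For $V$, take $u$ uniform and $\bar u=\mathbb E[u\mid t_1,\dots,t_i]$. For $W$, take $t$ uniform on $B_i'$ and $\bar u=\sqrt{g_i}\,\delta_0$. In both cases Lemma 1(b) applies with $a=K2^i$ and $g=3\cdot2^i/K$. Hence $L(4^i)\gtrsim K2^i$. Taking $i=J-4$ and $\gamma=1$ gives $E_{\rm ad}\gtrsim K^2$.

*Upper bounds for the factors.* By Lemma 4, energy $O(K2^i)$ gives gain at least $g_i$ in either class. For $V$, find $t_i$. For $W$, search $B_1'\cup\dots\cup B_i'$ and output $\delta_0$ if nothing is found. Searching all the sets recovers the signal with energy $O(K^2)$; for $V$, use $\ell=C+J-i$ on $B_i$.

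With Lemma 1(c), these bounds prove the claims about the factors. Theorem 3 then gives $E_{\rm ad}(V\otimes V)\asymp K^2\log K$.

*The product $W\otimes W$.* Let the two factors have levels $i$ and $i'$. The $(0,0)$ entry has magnitude $m=|\mu|\sqrt{g_ig_{i'}}\ge1/K$. Energy $O(K^2)$ gives an estimate $\hat m$ within a factor of two of $m$, with probability $0.95$.

Suppose that $i\le i'$; the other case is symmetric. Then $g_i\le m$, and $B_i'\times\{0\}$ contains an entry of magnitude at least $m/\sqrt{2g_i}$.

For every $l$ with $g_l\le2\hat m$, apply Lemma 4 to $B_l'\times\{0\}$ and to $\{0\}\times B_l'$, with
$$b=\hat m/\sqrt{8g_l},\qquad\ell=C+\log(2\hat m/g_l).$$
The searches at level $l$ cost $O(\ell K^2g_l^2/\hat m^2)$, and these costs sum to $O(K^2)$. The total error probability is $O(e^{-C})$.

Any nonzero entry found in this way identifies one factor. Recovering the other factor through it costs $O(K^2)$. The matching lower bound is (4.1). ∎

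## References

[1] E. Arias-Castro. Detecting a vector based on linear measurements. *Electron. J. Stat.* 6, 2012.

[2] E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59, 2013.

[3] S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh. Recovering block-structured activations using compressive measurements. *Electron. J. Stat.* 11, 2017.

[4] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20, 2014.

[5] R. M. Castro and E. Tánczos. Adaptive compressed sensing for support recovery of structured sparse sets. arXiv:1410.4593.

[6] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

[7] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

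[8] A. Krishnamurthy, J. Sharpnack and A. Singh. Recovering graph-structured activations using adaptive compressive measurements. arXiv:1305.0213.

[9] T. Lattimore and B. Hao. Bandit phase retrieval. arXiv:2106.01660.

[10] M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60, 2014.

[11] M. L. Malloy and R. D. Nowak. Near-optimal adaptive compressed sensing. *IEEE Trans. Inform. Theory* 60, 2014.

[12] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[13] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

[14] A. Soni and J. Haupt. On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. arXiv:1306.4391.

[15] Optimal observation time and query complexity for spherical tensor PCA. Preprint, arXiv:2612.43030.
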